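# Local Tests for Sparse Intersections in Problems with Global Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural restrictions give tractable classes of constraint satisfaction problems with global constraints when the constraints allow partial assignment checking and the instances have sparse intersections. The second condition bounds the number of solutions to exponentially many projections of an instance. We ask whether it is enough to inspect the small ones.

Let $n$ be the number of variable–value pairs, and fix $0<\varepsilon<1$ and $c>0$. We show that if the relevant projections onto at most $n^\varepsilon$ variables have at most $n^c$ solutions, then all of them have at most $n^{(1/\varepsilon^2+1)c+o(1)}$. No factor below $1/\varepsilon^2$ works for every $c$.

Hence, given partial assignment checking and a ratio $r>2$, the exponents $c$ and $rc$ can be told apart in time $2^{n^\varepsilon}$ times a polynomial for every $\varepsilon>1/\sqrt{r-1}$. Under the randomized Exponential Time Hypothesis, and for suitable $c$, this is impossible when $\varepsilon<1/\sqrt r$, and also when $r<2$ and $\varepsilon<1$.

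## 1 Introduction

Many tractable classes of the constraint satisfaction problem (CSP) are defined by restricting the hypergraph of an instance. Such results usually require constraints to be given as tables. Thorstensen [18] extended them to global constraints under two conditions. The first, *partial assignment checking*, concerns individual constraints. The second, *sparse intersections*, concerns the whole instance: it must have polynomially many solutions when projected onto any set of variables that one constraint shares with the others.

The second condition is hard to verify, since projecting onto fewer variables can either raise or lower the number of solutions. Thorstensen observes that checking it is hard in general, but uses constraints for which partial assignment checking is itself NP-hard. Fractional edge covers give a sufficient condition that is tight in the worst case [3, 10], but they ignore the contents of the constraints. Marx [13] enumerates the sets all of whose projections have few solutions, in time exponential in the number of variables. For joinwidth, a related parameter, exact computation is NP-hard [9].

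In this paper we ask whether sparsity is a *local* property. If an instance looks sparse on every set of $n^\varepsilon$ variables, how far from sparse can it be? Product constructions suggest that the exponent can grow by a factor of $1/\varepsilon$. We show that the true factor lies between $1/\varepsilon^2$ and $1/\varepsilon^2+1$.

This is a statement about traces of set systems, a subject that begins with the Sauer–Shelah lemma [17]. Bukh and Goaoc [5] treat traces on a fixed number of points. Alon, Moshkovitz and Solomon [2] determine the exponent for traces on a linear number of points. We know of no earlier determination of its growth in the range between these.

Furthermore, the bound gives a subexponential algorithm for estimating sparsity, which simply inspects all small projections. Finally, we show that any set system that fools this algorithm can be turned into a hardness result against all algorithms. Under standard hypotheses, the local test is therefore essentially optimal.

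## 2 Preliminaries

In this section we recall the notions we need from [18] and restate our question in terms of set systems. Logarithms are to base 2 unless indicated.

### 2.1 Sparse Intersections

A CSP instance $P=\langle V,C\rangle$ consists of variables $v\in V$ with finite domains $D(v)$, and of constraints $e[\delta]\in C$. Here $e$ is a polynomial-time algorithm that accepts or rejects assignments to a scope $\mathcal V(\delta)$, given the description $\delta$. A *table* constraint lists its allowed assignments. The *free* constraint on a scope allows every assignment.

Throughout, $n=\sum_{v\in V}|D(v)|$. The size of $P$ is $|P|=|V|+n+\sum_{e[\delta]\in C}|\delta|$.

**Definition 1 (Projection).** For $X\subseteq V$, the set $\mathsf{sol}(\mathsf{pj}_X(P))$ consists of the assignments $\theta$ of $X$ with the following property. For every $e[\delta]\in C$ whose scope meets $X$, the restriction of $\theta$ to $X\cap\mathcal V(\delta)$ extends to an assignment allowed by $e[\delta]$.

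A set of constraints, or *catalogue*, allows *partial assignment checking* if the existence of such an extension can be decided in polynomial time. Table and free constraints have this property.

**Definition 2 (Sparsity).** Let $\mathsf{iv}(\delta)$ be the set of variables of $e[\delta]$ that also occur in another constraint. The *sparsity* of $P$ is
$$\mathsf{sp}(P)=\max\{|\mathsf{sol}(\mathsf{pj}_X(P))| : X\subseteq \mathsf{iv}(\delta),\ e[\delta]\in C\}.$$
We write $\mathsf{sp}_t(P)$ for the same maximum restricted to $|X|\le t$. A class of instances has *sparse intersections* if $\mathsf{sp}(P)$ is bounded by a fixed power of $|P|$ on that class.

**Example 1.** The encoding of connected graph partition in [18] has a variable for each vertex, naming its part, and a cardinality constraint bounding the sizes of the parts. A Boolean variable for each edge must be 1 if the endpoints differ, and at most $\beta$ of these variables may be 1.

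For fixed $\beta$ there are polynomially many solutions, and it is inferred in [18] that the intersections are sparse. This does not follow. If $X$ is a set of vertex variables, every injective assignment of $X$ is a solution to $\mathsf{pj}_X(P)$, so there are at least $|X|!$ of them. The direct argument for tractability given there is unaffected.

**Example 2.** Take $j$ groups of $g\ge2$ Boolean variables, binary constraints forbidding two ones in a group, and the free constraint on all variables. Then $\mathsf{sp}(P)=(g+1)^j$, while $\mathsf{sp}_t(P)\le (t+1)^j$. For fixed $j$ and $t=n^\varepsilon$, the exponents differ by a factor of about $1/\varepsilon$.

**Problem 1 ($\mathrm{Gap}(c,r)$).** Fix $c>0$ and $r>1$. Given an instance $P$, accept if $\mathsf{sp}(P)\le n^c$, and reject if $\mathsf{sp}(P)\ge n^{rc}$.

### 2.2 Set Systems

**Definition 3 (Trace).** A *set system* $\mathcal F$ on a set $Z$ of points is a nonempty family of subsets of $Z$. Its *trace* on $T\subseteq Z$ is $\mathcal F|_T=\{F\cap T:F\in\mathcal F\}$. We put $\mathsf{tr}_t(\mathcal F)=\max_{|T|\le t}\big|\mathcal F|_T\big|$.

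**Lemma 1.** *For every instance $P$ with at least one constraint, there is a set system $\mathcal F$ on $n$ points with $|\mathcal F|=\mathsf{sp}(P)$ and $\mathsf{tr}_t(\mathcal F)\le\mathsf{sp}_t(P)$ for all $t$.*

*Proof.* Let $X$ attain the maximum in Definition 2, and regard each solution $\theta$ to $\mathsf{pj}_X(P)$ as a set of variable–value pairs. Given a set $T$ of at most $t$ pairs, let $Y$ be the variables of $X$ that occur in $T$. Then $\theta\cap T$ is determined by $\theta|_Y$, which is a solution to $\mathsf{pj}_Y(P)$. ∎

**Lemma 2 (Alon [1], Frankl [8]).** *For every set system $\mathcal F$ there is a set system $\mathcal K$ on the same points, closed under taking subsets, with $|\mathcal K|=|\mathcal F|$ and $\big|\mathcal K|_T\big|\le\big|\mathcal F|_T\big|$ for all $T$.*

**Definition 4 (Local gap).** Let $0<\varepsilon<1$. A set system $\mathcal F$ on $z$ points is an *$(\varepsilon,c,r)$-system* if $\mathsf{tr}_{z^\varepsilon}(\mathcal F)\le z^c$ and $|\mathcal F|\ge z^{rc}$. The *local gap* $\gamma(\varepsilon)$ is the supremum of those $r$ for which, for some $c>0$, such systems exist for infinitely many $z$.

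We use two standard Chernoff bounds. If $S$ is a sum of independent $[0,1]$-valued random variables and $\mathbb ES=\mu$, then $\Pr[S\ge x]\le2^{-x}$ for $x\ge6\mu$, and $\Pr[S\le\mu/2]\le e^{-\mu/8}$.

## 3 From Small Projections to Large Ones

We will encode the members of a set system by decreasing sequences of numbers. Small traces will prevent these sequences from staying long at any one scale. We begin by bounding the sum of a sequence with this property.

### 3.1 An Inequality for Sequences

**Lemma 3.** *Let $\Lambda\ge x_1\ge\dots\ge x_A\ge1$, with $A\ge1$, and suppose that*
$$\sum_{i=a}^b(x_i-x_a+1)\le\lambda\qquad\text{for all }1\le a\le b\le A.$$
*Then $\sum_i x_i\le\lambda\Lambda^2$.*

*Proof.* Consider a walk that starts at $x\ge1$ and takes independent steps uniform in $[0,1]$. Let $M(x)$ be the expected sum of those of its positions, including the first, that are at most $\Lambda$. Then $M$ is bounded, vanishes above $\Lambda$, and satisfies
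$$M(x)=x+\int_x^{x+1}M(y)\,dy\qquad(1\le x\le\Lambda).\tag{1}$$
In particular, $M$ is left-continuous. On $[1,\Lambda]$ it is Lipschitz, with $M'(x)=1+M(x+1)-M(x)$ almost everywhere.

First, we show that $M$ is nonincreasing. Let $x_0\in[1,\Lambda]$ be least such that $M$ is nonincreasing on $[x_0,\infty)$. By (1), $M(x_0)-M(x_0+1)\ge x_0$. If $x_0>1$, left-continuity gives $M'<0$ almost everywhere just below $x_0$, contradicting the choice of $x_0$.

Hence there is a measure $\nu$ on $[1,\Lambda]$ with $\nu([x,\infty))=M(x)$. By (1),
$$x_i=\int_0^1\nu([x_i,x_i+s))\,ds=\int_{[x_i,x_i+1)}(x_i-y+1)\,d\nu(y).$$
For a given $y$, the indices with $x_i\le y<x_i+1$, if any, form an interval $a,\dots,b$. Since $y\ge x_a$, their integrands sum to at most $\lambda$. Therefore $\sum_i x_i\le\lambda M(1)$, and it remains to show that $M(1)\le\Lambda^2$.

Start the walk at 1, and let $\Lambda+J$ be its first position above $\Lambda$. A step from $y$ increases $Q(y)=y^2-2y/3$ by exactly $y$ in expectation. The number of steps has finite mean and the increments are bounded, so optional stopping gives
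$$M(1)=\mathbb E\,Q(\Lambda+J)-Q(1)=\Lambda^2+2\Lambda\big(\mathbb EJ-\tfrac13\big)+\mathbb E\big[J^2-\tfrac23J\big]-\tfrac13 .$$
Given the preceding position, $J$ is uniform on $(0,\theta]$ for some $\theta\le1$. The conditional mean of $J^2-\frac23J$ is thus $(\theta^2-\theta)/3\le0$.

Let $\phi(u)$ be the value of $\mathbb EJ-\frac13$ for a walk starting at distance $u$ below the threshold. As our walk has $u=\Lambda-1$, it suffices to prove
$$(1+u)\phi(u)\le\tfrac16\qquad(u\ge0).\tag{2}$$

Put $\phi(u)=-u-\frac13$ on $[-1,0)$. Conditioning on the first step gives $\phi(u)=\int_{u-1}^u\phi$ for $u\ge0$. On $[0,1]$ the solution is $\phi(u)=e^u/2-u-\frac13$. There $e^u\le1+u+\frac34u^2$, so
$$(1+u)\phi(u)\le\tfrac16-\tfrac u3-\tfrac{u^2}8+\tfrac{3u^3}8\le\tfrac16 .$$
The minimum of $\phi$ on $[0,1]$ is $\frac23-\ln2>-\frac1{30}$. Stopping the walk when it first comes within distance 1 of the threshold shows that every later value of $\phi$ is an average of values on $[0,1]$. Hence $-\frac1{30}\le\phi\le\frac16$ on $[0,\infty)$.

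Next, $\int_{u-1}^u(v-u+1)\phi(v)\,dv$ vanishes at $u=0$ and has derivative $\phi(u)-\int_{u-1}^u\phi=0$. It is therefore zero for all $u\ge0$, and so
$$\phi(u)=\int_0^1(1-2s)\,\phi(u-1+s)\,ds .$$
The positive and negative parts of $1-2s$ each have integral $\frac14$. Thus $|\phi(u)|$ is at most a quarter of the oscillation of $\phi$ on $[u-1,u]$. This gives $|\phi|\le\frac1{20}$ on $[1,\infty)$, and by induction $|\phi|\le2^{-j}/10$ on $[j,\infty)$ for integers $j\ge1$. Since $(j+2)2^{-j}/10\le\frac3{20}<\frac16$, inequality (2) follows. ∎

### 3.2 Set Systems with Small Traces

The next proof repeatedly removes a point of least degree. Encoding sets by degree orderings goes back to Kleitman and Winston [12]. Passing to links and sampling points is also used in [2].

**Theorem 1.** *Let $\mathcal F$ be a set system on at most $n$ points, let $t$ and $\ell$ be positive integers, and suppose that $\mathsf{tr}_t(\mathcal F)\le N$, where $N\ge2$. Put $k=\lfloor\log N\rfloor$ and $q=t/(2kn^{1/\ell})$. If $q>1$, then*
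$$|\mathcal F|\le\big((k+1)^\ell N\big)^{\Lambda^2+1},\qquad\text{where }\Lambda=\frac{\log n}{\log q}.$$

*Proof.* Let $Z$ be the set of points, and replace $\mathcal F$ by the system $\mathcal K$ of Lemma 2. Every set of at most $t$ points then contains at most $N$ members of $\mathcal K$. Since $t>2k$ and $2^{k+1}>N$, every member has at most $k$ points. Write $B=n^{1/\ell}$ and $R=(k+1)^\ell$.

*The tree.* We build a rooted tree whose nodes are pairs $(\sigma,U)$ with $\sigma\in\mathcal K$ and $U\subseteq Z\setminus\sigma$. The *family* of such a pair is
$$\mathcal K(\sigma,U)=\{F\in\mathcal K:\sigma\subseteq F\subseteq\sigma\cup U\}.$$
The root is $(\emptyset,Z)$. At a node $(\sigma,U)$, put $U_{|U|}=U$. For $u=|U|,\dots,1$, let $v_u$ be a point of $U_u$ lying in the fewest members of $\mathcal K(\sigma,U_u)$, and put $U_{u-1}=U_u\setminus\{v_u\}$. If $\sigma\cup\{v_u\}\in\mathcal K$, the node has the child $(\sigma\cup\{v_u\},U_{u-1})$, whose *rank* is $u$.

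The families of the children partition $\mathcal K(\sigma,U)\setminus\{\sigma\}$. Hence each $F\in\mathcal K$ follows a unique path from the root, ending at a node with first component $F$. Ranks decrease along every path. Counting incidences between $U_u$ and $\mathcal K(\sigma,U_u)$ shows that
$$\text{the family of the child of rank }u\text{ has size at most }\tfrac ku\,|\mathcal K(\sigma,U)|.\tag{3}$$

*Profiles.* Call a node *high* if all ranks on the path to it exceed $t$. The root is high. Assign each $F\in\mathcal K$ to the last high node $(\sigma,U)$ on its path. Then $F\setminus\sigma$ is a member of $\mathcal K$ inside $U_{\min(t,|U|)}$, so at most $N$ sets are assigned to any node.

The *profile* of a high node is the sequence of ranks on the path to it, each rounded up to one of $B,B^2,\dots,B^\ell$. A profile is nonincreasing and has length at most $k$, so there are at most $R$ profiles. Choose a profile $(w_1,\dots,w_A)$ such that the collection $\mathcal G$ of sets assigned to nodes with this profile satisfies $|\mathcal G|\ge|\mathcal K|/R$. A node is determined by its sequence of ranks, so
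$$|\mathcal K|\le RN\prod_{i=1}^A w_i.\tag{4}$$
If $A=0$ we are done, so assume $A\ge1$.

*Bounding the profile.* Fix $1\le a\le b\le A$. The families at depth $a-1$ are disjoint and cover $\mathcal G$. Hence some node $(\sigma,U)$ at that depth has at least a $1/R$ fraction of its family in $\mathcal G$.

Each of these sets passes through a descendant $(\sigma',U')$ at depth $b$, reached by ranks that round up to $w_a,\dots,w_b$. By (3), the family of such a descendant is at most a $\prod_{i=a}^b(kB/w_i)$ fraction of $\mathcal K(\sigma,U)$. The number of these descendants is therefore at least
$$\frac1R\prod_{i=a}^b\frac{w_i}{kB}.$$

Their sets $\sigma'\setminus\sigma$ are distinct members of $\mathcal K$, each of size $b-a+1\le k<t/2$. All lie in $U_u$, where $u$ is the largest rank that their paths use at depth $a$, and $t<u\le w_a$. A uniformly random $t$-subset of $U_u$ contains any one of them with probability at least $(t/(2w_a))^{b-a+1}$. No $t$-subset contains more than $N$ of them, so
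$$\prod_{i=a}^b\frac{q\,w_i}{w_a}\le RN .$$

Now put $x_i=\log_q w_i$ and $\lambda=\log_q(RN)$. Since $q<t<w_i\le n$, we have $1\le x_i\le\Lambda$, and the last inequality is the hypothesis of Lemma 3. Thus $\prod_i w_i\le(RN)^{\Lambda^2}$, and (4) completes the proof. ∎

**Corollary 1.** *Fix $0<\varepsilon<1$ and $c>0$. Every set system on at most $n$ points with $\mathsf{tr}_{n^\varepsilon}(\mathcal F)\le n^c$ has at most $n^{(1/\varepsilon^2+1)c+o(1)}$ members. Likewise, for CSP instances,*
$$\mathsf{sp}_{n^\varepsilon}(P)\le n^c\quad\text{implies}\quad\mathsf{sp}(P)\le n^{(1/\varepsilon^2+1)c+o(1)}.$$

*Proof.* Apply Theorem 1 with $t=\lfloor n^\varepsilon\rfloor$, $N=n^c$ and $\ell=\lceil\sqrt{\log n}\rceil$. Then $(k+1)^\ell=n^{o(1)}$ and $q=n^{\varepsilon-o(1)}$, so $\Lambda=1/\varepsilon+o(1)$. The second statement follows by Lemma 1. ∎

**Corollary 2.** *Fix $0<\varepsilon<1$. A class of instances has sparse intersections if and only if $\mathsf{sp}_{|P|^\varepsilon}(P)$ is bounded by a fixed power of $|P|$ on that class. This fails if $|P|^\varepsilon$ is replaced by any function $t(|P|)=|P|^{o(1)}$.*

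*Proof.* One direction is immediate. For the other, apply Lemma 1 and the first part of Corollary 1, with $|P|$ as the bound on the number of points. For the last claim, take Example 2 with $j$ tending to infinity so slowly that $(t(|P|)+1)^j\le g$. ∎

### 3.3 Set Systems That Look Sparse Locally

We now show that the quadratic loss is unavoidable. Random complexes are used for a similar purpose in [5]. Here the cliques of a random graph suffice.

**Lemma 4.** *Fix $0<\varepsilon<1$ and an integer $h\ge2$. Form a graph on $z$ vertices by including each edge independently with probability $p=z^{-1/h}$, and let $\mathcal F$ be its set of cliques. With probability $1-o(1)$,*
$$|\mathcal F|\ge z^{h/2}\qquad\text{and}\qquad\mathsf{tr}_{z^\varepsilon}(\mathcal F)\le z^{\varepsilon^2h/2+7}.$$

*Proof.* A set of $i<h$ vertices has $(z-i)p^i\ge z^{1/h}/2$ common neighbours in expectation. By the Chernoff and union bounds, with probability $1-o(1)$ every such set has at least $zp^i/4$. The number of cliques of size $h$ is then at least $z^{(h+1)/2}/(4^hh!)$, which exceeds $z^{h/2}$ for large $z$.

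A given set of $u\ge1$ vertices spans at least $3u\max(pu,\log z)$ edges with probability at most $z^{-3u}$. So with probability $1-o(1)$ no set does. Every nonempty set of at most $u$ vertices then contains a vertex with at most $6\max(pu,\log z)$ neighbours in that set.

Let $\kappa(u)$ be the largest number of cliques within a set of at most $u$ vertices, so that $\kappa(u)=\mathsf{tr}_u(\mathcal F)$. Removing vertices of least degree one at a time gives
$$\kappa(u)\le1+u\,\kappa\big(6\max(pu,\log z)\big).$$
Iterate this along $u_i=(6p)^iz^\varepsilon$ until $u_i\le6\log z$. For large $z$ this takes at most $\lceil\varepsilon h\rceil$ steps. As $\kappa(6\log z)\le z^6$, we obtain
$$\kappa(z^\varepsilon)=O\Big(z^6\prod_{0\le i<\varepsilon h}z^{\varepsilon-i/h}\Big)=O\big(z^{6+\varepsilon+\varepsilon^2h/2}\big).\qquad∎$$

For $\varepsilon$ close to 1, a construction of the kind used in [2] does better.

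**Lemma 5.** *Fix $0<\varepsilon<1$ and an integer $h\ge1$. Choose $z^h$ independent uniformly random sets $E_i$ of $k=\lceil h\log z\rceil$ out of $z$ points, and let $\mathcal F$ consist of all their subsets. With probability $1-o(1)$,*
$$|\mathcal F|\ge z^{2h-1}\qquad\text{and}\qquad\mathsf{tr}_{z^\varepsilon}(\mathcal F)\le z^{h+2}.$$

*Proof.* The probability that some two of the sets share $3h$ points is at most $z^{2h}(k^2/z)^{3h}=o(1)$. If no two do, the subsets of size at least $3h$ are all distinct, and $|\mathcal F|\ge z^h2^{k-1}\ge z^{2h-1}$ for large $z$.

Fix $T$ with $|T|\le z^\varepsilon$. We have $\mathbb E\,2^{|E_i\cap T|}\le(1+|T|/z)^k\le2$. The independent variables $2^{|E_i\cap T|-k}\in[0,1]$ thus have total mean at most 2, and their sum reaches $2z$ with probability at most $2^{-2z}$. By a union bound, with probability $1-o(1)$ every such $T$ satisfies
$$\big|\mathcal F|_T\big|\le\sum_i2^{|E_i\cap T|}\le2z\cdot2^k\le z^{h+2}.\qquad∎$$

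**Theorem 2.** *For every $0<\varepsilon<1$,*
$$\max(1/\varepsilon^2,\,2)\le\gamma(\varepsilon)\le1/\varepsilon^2+1 .$$

*Proof.* The upper bound is Corollary 1. For the lower bounds, let $h$ grow in Lemmas 4 and 5. ∎

The lower bounds carry over to CSP instances. A system on $z$ points, written as a table on $z$ Boolean variables together with the free constraint, has $\mathsf{sp}=|\mathcal F|$ and $\mathsf{sp}_t=\mathsf{tr}_t$. The difference between $z$ and $n=2z$ is absorbed by an arbitrarily small change in $\varepsilon$ and $r$.

## 4 The Complexity of Checking Sparsity

In this section we show that the local gap also governs the time needed to estimate sparsity.

### 4.1 The Local Test

**Theorem 3.** *Fix a catalogue that allows partial assignment checking, and let $c>0$. If $r>\gamma(\varepsilon)$, then $\mathrm{Gap}(c,r)$ can be solved over this catalogue in time $(n+1)^{n^\varepsilon}|P|^{O(1)}$. In particular, for $r>2$ and every $\varepsilon>1/\sqrt{r-1}$, it can be solved in time $2^{n^\varepsilon}|P|^{O(1)}$.*

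*Proof.* There are at most $(n+1)^{n^\varepsilon}$ assignments to sets of at most $n^\varepsilon$ variables. Testing each against every constraint yields $\mathsf{sp}_{n^\varepsilon}(P)$. Accept if and only if this number is at most $n^c$.

Every instance with $\mathsf{sp}(P)\le n^c$ is accepted. By Lemma 1, an accepted instance with $\mathsf{sp}(P)\ge n^{rc}$ gives an $(\varepsilon,c,r)$-system on $n$ points. Such systems exist for only finitely many $n$, and for those $n$ we compute $\mathsf{sp}(P)$ exhaustively.

For the last claim, use Theorem 2 and run the test with an exponent strictly between $1/\sqrt{r-1}$ and $\min(\varepsilon,1)$. ∎

### 4.2 Hiding a Set System in an Instance

For the lower bound, we build instances in which a whole set system shows up in some projection if a given formula is satisfiable, and only its small traces do otherwise.

We need one result on probabilistically checkable proofs. Moshkovitz and Raz [14], building on [16], give a verifier for 3-SAT with $(1+o(1))\log m$ random bits and arbitrarily small amortized free bit complexity. The graph construction of [7] turns this into the following statement.

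**Theorem 4 ([7, 14, 16]).** *For every $\eta>0$ there are constants $0<\beta<\alpha<1$ with $\alpha\ge\beta^\eta$, and a polynomial-time algorithm that maps a 3-CNF formula with $m$ clauses to a graph $G$ with $m_0=O(m^{1+\eta})$ vertices, such that*

1. *if the formula is satisfiable, $G$ has a clique of size at least $\alpha m_0$, and*
2. *otherwise every clique of $G$ has size at most $\beta m_0$.*

We amplify this gap by the random tuples of Berman and Schnitger [4]. Chalermsook, Laekhanukit and Nanongkai [6] amplify the same verifier to obtain tight time bounds for approximating independent sets.

**Lemma 6.** *Fix $0<\varepsilon<1$ and $0<\eta\le1/4$. There is a randomized polynomial-time algorithm that takes a set system $\mathcal F$ on $z$ points, with $z$ large, and a 3-CNF formula with at most $z^{\varepsilon/(1+2\eta)}$ clauses. It outputs a Boolean instance $P$, consisting of table constraints and one free constraint, with $z\le n\le z^{1+4\eta}$. With probability $1-o(1)$,*

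1. *if the formula is satisfiable then $\mathsf{sp}(P)\ge|\mathcal F|$, and*
2. *otherwise $\mathsf{sp}(P)\le\mathsf{tr}_{z^\varepsilon}(\mathcal F)$.*

*If $\mathcal F$ is the set of cliques of a graph, it suffices to be given that graph, and all the tables can be made binary.*

*Proof.* Let $G$ be the graph from Theorem 4. For large $z$ it has $m_0\le z^\varepsilon$ vertices. Put
$$w=\lceil z^{3\eta}\rceil,\qquad j=\left\lceil\frac{\log(wz)}{\log(1/\beta)}\right\rceil .$$
Since $w\le z$, we have $\beta z^{-2}\le\beta^j\le1/(wz)$. Hence $\alpha^j\ge\beta^{j\eta}\ge\beta z^{-2\eta}$.

Create $w$ Boolean variables for each point, so that $n=2wz$. For each variable $v$, draw $j$ vertices of $G$ independently and uniformly, and let $S_v$ be the set of vertices drawn. The instance has the following constraints:

- a table on all variables with one row for each $F\in\mathcal F$, assigning 1 exactly to the variables whose point is in $F$;
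- an equality between distinct variables $u$ and $v$ whenever $S_u\cup S_v$ is not a clique of $G$;
- the free constraint on all variables.

The free constraint shares all its variables, so $\mathsf{sp}(P)$ is a maximum over all $X\subseteq V$.

Suppose the formula is satisfiable, and let $K$ be a clique of size at least $\alpha m_0$. The probability that some point has no variable $v$ with $S_v\subseteq K$ is at most
$$z\,e^{-w\alpha^j}\le z\,e^{-\beta z^\eta}=o(1).$$
Otherwise, let $X$ contain one such variable for each point. No equality has both its variables in $X$, and an equality projected onto one variable allows both values. Hence $\mathsf{pj}_X(P)$ has exactly $|\mathcal F|$ solutions.

Suppose the formula is unsatisfiable. For a fixed clique $K$, the $wz$ events $S_v\subseteq K$ are independent, each of probability at most $1/(wz)$. More than $z^\varepsilon$ of them occur with probability at most $1/\lceil z^\varepsilon\rceil!$. There are at most $2^{z^\varepsilon}$ cliques, so with probability $1-o(1)$ this happens for none of them.

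Now take any $X\subseteq V$, and consider the graph on $X$ formed by the equalities with both variables in $X$. Let $Y$ contain one variable from each component. No equality joins two variables of $Y$, so either $|Y|\le1$ or $\bigcup_{v\in Y}S_v$ is a clique. In both cases $|Y|\le z^\varepsilon$. A solution to $\mathsf{pj}_X(P)$ is determined by its values on $Y$, and these are determined by a member of the trace of $\mathcal F$ on the points of $Y$. Thus $\mathsf{sp}(P)\le\mathsf{tr}_{z^\varepsilon}(\mathcal F)$.

Finally, let $\mathcal F$ be the set of cliques of a graph $H$. Replace the large table by binary tables saying that variables of the same point are equal, and that variables of distinct points nonadjacent in $H$ are not both 1. For every $X$, these allow the same assignments of $X$ as the large table did. ∎

The *randomized Exponential Time Hypothesis* implies, by the sparsification lemma [11], that no bounded-error algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$.

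**Theorem 5.** *Assume the randomized Exponential Time Hypothesis. Let $r>1$ and $0<\varepsilon<1$, and suppose that either*

1. *$\varepsilon<1/\sqrt r$, or*
2. *$r<2$.*

*Then for some $c$, no bounded-error algorithm solves $\mathrm{Gap}(c,r)$ in time $2^{n^\varepsilon}|P|^{O(1)}$. This holds for Boolean instances consisting of table constraints and one free constraint. In the first case it holds with binary tables.*

*Proof.* In the first case, choose $\varepsilon<\varepsilon_0<1/\sqrt r$ and $r<r_0<1/\varepsilon_0^2$. In the second, choose $\varepsilon<\varepsilon_0<1$ and $r<r_0<2$. By Lemma 4 or Lemma 5 respectively, with $h$ large, there is a $c$ for which we can sample an $(\varepsilon_0,c,r_0)$-system on $z$ points in polynomial time, with success probability $1-o(1)$.

Choose $0<\eta\le1/4$ so small that
$$r(1+4\eta)\le r_0\qquad\text{and}\qquad\zeta:=\frac{\varepsilon}{\varepsilon_0}(1+2\eta)(1+4\eta)<1.\tag{5}$$
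Given a formula with $m$ clauses, sample a system on $z=\lceil m^{(1+2\eta)/\varepsilon_0}\rceil$ points and apply Lemma 6 with exponent $\varepsilon_0$. With probability $1-o(1)$, a satisfiable formula gives $\mathsf{sp}(P)\ge z^{r_0c}\ge n^{rc}$, and an unsatisfiable one gives $\mathsf{sp}(P)\le z^c\le n^c$.

Here $|P|$ is polynomial in $m$ and $n^\varepsilon=O(m^\zeta)$. An algorithm as in the statement would therefore decide 3-SAT in time $2^{O(m^\zeta)}$. ∎

The reduction takes polynomial time. So for every $r>1$ and suitable $c$, the problem $\mathrm{Gap}(c,r)$ is coNP-hard under randomized reductions.

Nor does the hardness depend on measuring sparsity against $n$ rather than $|P|$. Placing a constant number $b$ of disjoint copies of an instance under one free constraint raises $\mathsf{sp}(P)$ to the power $b$, and increases the size by a constant factor. Both thresholds can thus be pushed above any fixed power of $|P|$.

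### 4.3 Optimality of the Local Test

Theorem 2 leaves $\gamma(\varepsilon)$ undetermined within an additive 1. However, Lemma 6 accepts any set system, so the local test is optimal whatever the value is. This is in the spirit of Raghavendra's conversion of integrality gaps into hardness results [15]. Since extremal systems need not be easy to construct, we use a nonuniform hypothesis.

**Theorem 6.** *Assume that for some $a>0$ and all large $m$, circuits deciding 3-SAT with $m$ clauses have size at least $2^{am}$. Let $0<\varepsilon<\varepsilon_0<1$ and $1<r<\gamma(\varepsilon_0)$. Then for some $c$, no bounded-error algorithm solves $\mathrm{Gap}(c,r)$ over table and free constraints in time $2^{n^\varepsilon}|P|^{O(1)}$.*

*Proof.* By Definition 4, there are $r_0>r$ and $c$ such that $(\varepsilon_0,c,r_0)$-systems exist for infinitely many $z$. By Corollary 1 they have polynomial size. Choose $\eta$ as in (5), and for each such $z$ put $m=\lfloor z^{\varepsilon_0/(1+2\eta)}\rfloor$.

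Suppose the algorithm exists. With the system built in, the proof of Theorem 5 gives a bounded-error circuit of size $2^{O(m^\zeta)}$ for formulas with $m$ clauses. Up to renaming there are $2^{O(m\log m)}$ such formulas. We can therefore take a majority of polynomially many runs and fix the random bits so that all are decided correctly. This contradicts the assumption. ∎

## 5 Summary

We have shown that sparse intersections is a local property. Bounds on projections onto $n^\varepsilon$ variables imply bounds on all projections, and the worst-case loss in the exponent is a factor between $1/\varepsilon^2$ and $1/\varepsilon^2+1$.

For constraints that allow partial assignment checking, this nearly determines the time needed to tell sparsity $n^c$ from $n^{rc}$ for every fixed $c$. Under the randomized Exponential Time Hypothesis, time $2^{n^\varepsilon}|P|^{O(1)}$ with $\varepsilon<1$ is achievable for $r>2$ and not for $r<2$. For $r>2$, the infimum of the achievable $\varepsilon$ lies between $1/\sqrt r$ and $1/\sqrt{r-1}$.

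The exact value of $\gamma(\varepsilon)$ remains open, although our bounds meet as $\varepsilon$ tends to 1. Our lower bounds also need $c$ to be large, and it would be useful to know how much better one can do for small $c$.
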